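# Flux sensitivity for 1-d scalar conservation laws: a sharp criterion and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the entropy solution of $\partial_tu+\partial_xf(u)=0$ changes when $f$ is replaced by $f+\varepsilon g$. For solutions that are Lipschitz away from one shock, Castro and Zuazua found that the first variation is $-t\,\partial_xg(u)$. For arbitrary $C^1$ fluxes and $BV$ data, we prove that this formula holds in the sense of measures, for all $g\in C^1$ and all $t\le T$, if and only if $\partial_xf'(u)\le 1/t$ for all $t\le T$. Under this condition, and if the shocks present at time $T$ are nondegenerate, we obtain a first order expansion in $L^1$ and the directional derivative of the tracking functional for $BV$ targets. There may be infinitely many shocks, and they may interact. We also show that there is no unconditional differentiability theorem: for certain polynomials $f,g$ and a piecewise monotone datum, the one-sided derivative does not exist even as a distribution.

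**Keywords:** Flux identification; Nonconvex flux; Sensitivity; One-sided Lipschitz condition; Shift differentiability.

## 1 Introduction

Gradient methods for identifying the flux of a conservation law need the derivative of the solution with respect to that flux. Shocks make this derivative a measure at best, and it is usually computed under structural assumptions on the solution. In this article we determine which assumption the standard formula requires.

We consider the entropy solution of

$$\partial_tu+\partial_xf(u)=0\quad\text{in }\mathbb R\times(0,\infty),\qquad u(\cdot,0)=u^0\in BV(\mathbb R),\tag{1.1}$$

and, for a horizon $T>0$ and a target $u^d$, the functional

$$J(f)=\frac12\int_{\mathbb R}|u(x,T)-u^d(x)|^2dx.\tag{1.2}$$

Identification problems of this kind arise in chromatography, see [18]. We write $u_\varepsilon$ for the solution with the same datum and flux $f_\varepsilon=f+\varepsilon g$.

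Castro and Zuazua [8, Theorems 4.2–4.4] assume that $f,g\in C^2$ and that $u$ is Lipschitz outside one regular shock curve, which is their hypothesis (H). They compute the variations of the profile and of the shock position in the framework of [6], and deduce the derivative of $J$. Their two formulas combine into

$$\frac{u_\varepsilon(\cdot,t)-u(\cdot,t)}{\varepsilon}\ \rightharpoonup\ -t\,\partial_xg(u(\cdot,t))\quad\text{weakly as measures, as }\varepsilon\to0.\tag{1.3}$$

This identity gives the gradient without solving an adjoint equation.

Differentiability with respect to the initial datum is well understood for convex fluxes, see [3], [5], [23], and [13] for Hamilton–Jacobi equations. A related study is [22]. In the convex case, and for monotone data, Hopf's formulas [1] give direct access to (1.3), and we claim no novelty for those cases. Directional derivatives for piecewise linear fluxes are computed in [16]. For a general flux, shocks can emit characteristics, and the Oleinik–Hoff inequality [17]

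$$\partial_xf'(u(\cdot,t))\le 1/t\tag{1.4}$$

can fail, see [10], [19].

We prove three results for $f,g\in C^1$ and $u^0\in BV$.

First, (1.3) holds for all $g$ and all $t\le T$ if and only if (1.4) holds for all $t\le T$. Hypothesis (H) implies this condition. The condition concerns only the unperturbed solution, whereas the stability theory of duality solutions [2] needs one-sided bounds on the perturbed coefficients too. The equivalence follows from a pointwise result that makes no structural assumption.

Second, if (1.4) holds up to time $T$ and the shocks at time $T$ are nondegenerate, then (1.3) improves to an expansion in $L^1$. This yields the derivative of $J$ for $BV$ targets.

Third, the limit in (1.3) may fail to exist as $\varepsilon\to0^+$, even for polynomial $f$ and $g$. We know of no earlier example of this kind for (1.1). For one in the theory of sweeping processes, see [7].

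Section 2 collects the tools. Section 3 contains the positive results and Section 4 the counterexample. Section 5 lists what remains open. The $L^1$ expansion is proved in the Appendix.

## 2 Preliminaries

Throughout, $u^0\in BV(\mathbb R)$, $f,g\in C^1(\mathbb R)$ and $\varepsilon>0$. Negative $\varepsilon$ are covered by changing $g$ into $-g$. Norms of fluxes are uniform norms on a compact interval containing the closure of the range of $u^0$ in its interior. We often write $u(t)$ for $u(\cdot,t)$, and we refer to [11] for the basic theory.

Fix a primitive of $u^0$, and let $U_\varepsilon$ be the viscosity solution of

$$\partial_tU_\varepsilon+f_\varepsilon(\partial_xU_\varepsilon)=0\tag{2.1}$$

with this datum. Then $u_\varepsilon=\partial_xU_\varepsilon$, see [20]. Lipschitz sub- and supersolutions of (2.1) satisfy the comparison principle, with finite speed of propagation [9]. Put

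$$U=U_0,\qquad V_\varepsilon=(U_\varepsilon-U)/\varepsilon .$$

Comparison and Lucier's estimate [21] give

$$|V_\varepsilon(x,t)|\le t\|g\|,\qquad \|\partial_xV_\varepsilon(t)\|_{L^1}\le t\|g'\|\,TV(u^0).\tag{2.2}$$

We also need the local form of the second bound, see [4]. If $v_1,v_2$ are $BV$ entropy solutions with $C^1$ fluxes $F_1,F_2$, and $G'=|F_1'-F_2'|$, then

$$\partial_t|v_1-v_2|+\partial_x\big(\operatorname{sgn}(v_1-v_2)(F_1(v_1)-F_1(v_2))\big)\le|\partial_xG(v_2)|.\tag{2.3}$$

Indeed, $v_2$ satisfies each Kruzhkov inequality for $F_1$ with this right-hand side, and one doubles the variables. In particular the measures $|\partial_xV_\varepsilon(t)|$ are tight, and $V_\varepsilon(x,t)\to-tg(u^0(-\infty))$ as $x\to-\infty$, uniformly for small $\varepsilon$.

A jump from a left state $p$ to a right state $q$ has speed $s(p,q)=(f(q)-f(p))/(q-p)$. It is *admissible* if the graph of $f$ lies above the chord when $p<q$, and below it when $p>q$. It is *strictly admissible* if, in addition, graph and chord meet only at the endpoints and $f'(p)>s(p,q)>f'(q)$. Strict admissibility is stable under small changes of $p,q$ and small $C^1$ changes of $f$. Two solutions of (2.1) with $BV$ derivatives, glued continuously along a Lipschitz curve, form a solution if the resulting jump is admissible for almost every $t$.

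Let $\mathcal R(x,t)$ be the closed interval between the lower and upper limits of $u(x'\pm,t')$ as $(x',t')\to(x,t)$. This set-valued map has closed graph. It contains the spatial component of every sub- or superdifferential of $U$ at $(x,t)$.

**Lemma 2.1** *For all but countably many $t>0$, we have $\mathcal R(x,t)=\{u(x,t)\}$ at every continuity point $x$ of $u(t)$.*

**Proof.** Suppose that $(x_n,t_n)\to(x,t)$ and that a one-sided value of $u(t_n)$ at $x_n$ differs from $u(x,t)$ by at least $\eta>0$. Along a subsequence, $u(t_n)\to u(t)$ almost everywhere. Inserting $x_n$ into partitions made of points of convergence gives $\liminf TV(u(t_n))\ge TV(u(t))+2\eta$. Thus $t$ is a discontinuity of the monotone function $TV(u(\cdot))$. ∎

**Definition 2.1** For a continuity point $y$ of $u(t)$, put $w_y=u(y,t)$ and $\gamma_y(s)=y-(t-s)f'(w_y)$. We write $y\in E_t$, and call $\gamma_y$ a *classical characteristic*, if

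$$u(\gamma_y(s)-,s)=u(\gamma_y(s)+,s)=w_y\qquad\text{for all }0<s\le t.$$

The complement of $E_t$ is a projection of a Borel set, so $E_t$ is Lebesgue measurable. Two classical characteristics that meet at a positive time carry the same value and coincide. Hence

$$\gamma_{y'}(s)-\gamma_y(s)\ge\frac st\,(y'-y)\qquad\text{for }y<y'\text{ in }E_t.\tag{2.4}$$

These lines provide cut-off functions, analogous to the reversible solutions of [2].

**Lemma 2.2** *Let $K\subset E_t$ be compact and $\theta\in L^\infty(K)$. For $0<s\le t$, put $K_s=\{\gamma_y(s):y\in K\}$ and*

$$\phi(x,s)=\mathrm{const}+\int_{\{y\in K:\ \gamma_y(s)<x\}}\theta(y)\,dy .$$

*Then $\phi$ is locally Lipschitz, $|\nabla\phi|\le C/s$, $\partial_x\phi(\cdot,s)$ vanishes outside the compact set $K_s$, and $\partial_s\phi+f'(u)\partial_x\phi=0$ almost everywhere.*

**Proof.** The gradient bound follows from (2.4) and the boundedness of the speeds. The set $K_s$ is compact because $w_y$ is continuous on $K$. In distributions,

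$$\partial_x\phi=\int_K\theta(y)\,\delta_{\gamma_y(s)}\,dy,\qquad \partial_s\phi=-\int_K\theta(y)f'(w_y)\,\delta_{\gamma_y(s)}\,dy,$$

and $u=w_y$ on $\gamma_y$. ∎

## 3 Sensitivity analysis

We first locate the points where the primitive form of (1.3) holds, and then characterize (1.3). The last two subsections concern the $L^1$ expansion and the functional $J$.

### 3.1 Sensitivity along classical characteristics

**Theorem 3.1** *Let $u^0\in BV(\mathbb R)$, $f,g\in C^1(\mathbb R)$ and $T>0$.*

*(i) Let $x_0\in E_T$, and assume that $E_T$ has positive measure in every left and every right neighbourhood of $x_0$. Then*

$$V_\varepsilon(x,T)\to-Tg(u(x_0,T))\qquad\text{as }(\varepsilon,x)\to(0^+,x_0).$$

*In particular this holds at almost every point of $E_T$.*

*(ii) Let $g$ be strictly convex, and let $V$ be the limit in $L^1_{loc}$ of $V_{\varepsilon_n}(T)$ for some sequence $\varepsilon_n\to0^+$. Then $V<-Tg(u(T))$ almost everywhere outside $E_T$.*

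**Remark 3.1** By (2.2), every sequence $\varepsilon_n\to0^+$ has a subsequence as in (ii). Thus, up to null sets, $E_T$ is exactly where the formula holds for every $g$. The proof of (ii) uses the nonlinear adjoint method of Evans [14].

**Proof (of Theorem 3.1 (i)).** We construct barriers from $U$ alone. Let $w=u(x_0,T)$. Choose a compact $K\subset E_T$ that contains $x_0$ and has positive measure in each one-sided neighbourhood of it. In Lemma 2.2, take $\theta(y)=\operatorname{sgn}(y-x_0)$ and normalize $\phi$ to vanish on $\gamma_{x_0}$. Then $\phi$ is positive off this line and monotone in $x$ on each side of it.

For $\Lambda>0$, put $\psi=\Lambda t\phi$ for $0<t\le T$ and $\psi=0$ for $t\le0$. This function is globally Lipschitz. Let $\psi_\eta$ be a mollification of $\psi$ at scale $\eta$ that uses only earlier times, so that $\psi_\eta(\cdot,0)=0$. Define

$$h_\eta(t)=\sup_{x\in\mathbb R,\ p\in\mathcal R(x,t)}\big(|g(p)-g(w)|-\partial_t\psi_\eta(x,t)-f'(p)\partial_x\psi_\eta(x,t)\big)_+ .$$

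The function $h_\eta$ is bounded independently of $\eta$. It is upper semicontinuous: $\mathcal R$ has closed graph, and for large $|x|$ the function $\psi_\eta$ is independent of $x$ while $\mathcal R$ is uniformly close to $u^0(\pm\infty)$. Given $\delta>0$, we can therefore choose a continuous $H\ge h_\eta+\delta$ with $\int_0^TH\le\int_0^Th_\eta+2T\delta$. Set

$$W^\pm=U-\varepsilon tg(w)\pm\varepsilon\Big(\psi_\eta+\int_0^tH\Big).$$

If $(p,\tau)$ is a subdifferential of $U$ at $(x,t)$, then $\tau+f(p)\ge0$ and $p\in\mathcal R(x,t)$. Hence

$$\begin{aligned}&\tau+\varepsilon(\partial_t\psi_\eta+H-g(w))+f_\varepsilon(p+\varepsilon\partial_x\psi_\eta)\\&\qquad\ge\varepsilon\big(\partial_t\psi_\eta+f'(p)\partial_x\psi_\eta+g(p)-g(w)+H-o(1)\big),\end{aligned}$$

where $o(1)\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$ the right-hand side is nonnegative, so $W^+$ is a supersolution of (2.1). In the same way $W^-$ is a subsolution. Comparison, followed by $\delta\to0$, gives

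$$\limsup_{(\varepsilon,x)\to(0^+,x_0)}|V_\varepsilon(x,T)+Tg(w)|\le\psi_\eta(x_0,T)+\int_0^Th_\eta .\tag{3.1}$$

Now let $\eta\to0$. The first term tends to zero. Fix a time $t$ as in Lemma 2.1. The quantity $\partial_t\psi_\eta+f'(p)\partial_x\psi_\eta$ at $(x,t)$ is an average, over nearby points $z'=(x',t')$, of

$$\Lambda\phi(z')+\Lambda t'\big(f'(p)-f'(u(z'))\big)\partial_x\phi(z').$$

The second summand vanishes unless $x$ is within $O(\eta)$ of $K_t$. In that case $|p-u(z')|\to0$ uniformly, by Lemma 2.1 and the compactness of $K_t$. Consequently

$$\limsup_{\eta\to0}h_\eta(t)\le\sup_{x,\ p\in\mathcal R(x,t)}\big(|g(p)-g(w)|-\Lambda\phi(x,t)\big)_+ .$$

The right-hand side is at most $2\|g\|$. It tends to zero as $\Lambda\to\infty$, since only points close to $\gamma_{x_0}(t)$ then contribute. The reverse Fatou lemma in $\eta$ and dominated convergence in $\Lambda$ show that the left-hand side of (3.1) is zero. ∎

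**Proof (of Theorem 3.1 (ii)).**

*Step 1. An inequality.* Choose smooth $f^n\to f$ and $g^n\to g$ in $C^1$, mollified data, and viscosities $\nu_n\to0$. For $0\le\theta\le\varepsilon_n$, let $W=W^{n,\theta}$ solve

$$\partial_tW+F(\partial_xW)=\nu_n\partial_x^2W,\qquad F=f^n+\theta g^n.$$

We take the approximation fine enough that $|W^{n,\theta}-U_\theta|\le\varepsilon_n/n$ on $\mathbb R\times[0,T]$ for all these $\theta$. With $v=\partial_xW$ and $\mathcal L=\partial_t+F'(v)\partial_x-\nu_n\partial_x^2$, we have

$$\mathcal Lv=0,\qquad\mathcal L\,\partial_\theta W=-g^n(v),\qquad\mathcal LW=vF'(v)-F(v).\tag{3.2}$$

Let $x$ be a Lebesgue point of $V$ and a continuity point of $u(T)$, and put $w=w_x$. Let $\rho$ solve $\mathcal L^*\rho=0$ backward in time, where $\rho(T)$ is a standard mollifier of radius $r$ centred at $x$. Each $\rho(t)$ is a rapidly decaying probability density, and $\frac d{dt}\int\rho Z=\int\rho\,\mathcal LZ$ for the functions $Z$ used below. Write

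$$\langle Z\rangle=\frac1{\varepsilon_nT}\int_0^{\varepsilon_n}\!\!\int_0^T\!\!\int_{\mathbb R}\rho Z .$$

In Steps 1 and 2, limits are taken first as $n\to\infty$ and then as $r\to0$. The first two identities in (3.2) give $\langle v\rangle\to w$ and $\langle g(v)\rangle\to-V(x)/T$. Thus

$$0\le\big\langle g(v)-g(w)-g'(w)(v-w)\big\rangle\to-V(x)/T-g(w).\tag{3.3}$$

So $V(x)\le-Tg(w)$. Let $A$ be the set of such points where equality holds. We must show that almost every point of $A$ lies in $E_T$.

*Step 2. The lines issuing from $A$.* For $x\in A$, strict convexity and (3.3) give $\langle|v-w|\rangle\to0$. Test with $Z(y,t)=\sqrt{1+(y-\gamma_x(t))^2}-1$, for which $|\mathcal LZ|\le|F'(v)-f'(w)|+\nu_n$. It follows that, for each $t$, the $\theta$-average of $\rho(t)$ converges to $\delta_{\gamma_x(t)}$, together with its first absolute moment. The third identity in (3.2) then yields

$$U(\gamma_x(t),t)=U(x,T)-(T-t)\big(w_xf'(w_x)-f(w_x)\big).\tag{3.4}$$

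The distribution function $P$ of $\rho$ solves $\partial_tP+F'(v)\partial_xP+\nu_n\partial_x^2P=0$, and this equation preserves order backward in time. Hence $\gamma_x\le\gamma_y$ on $[0,T]$ for $x<y$ in $A$. So (2.4) holds on $A$.

*Step 3. These lines are classical.* Let $x\in A$ be a density point of $A$ at which $u(T)$ is differentiable. Let $\ell$ be the affine function with gradient $(w_x,-f(w_x))$ that equals $U$ at $(x,T)$. By (3.4), $U=\ell$ on $\gamma_x$. For $y\in A$ tending to $x$, we have $(U-\ell)(y,T)=o(|y-x|)$. The derivative of $U-\ell$ along $\gamma_y$ is

$$(w_y-w_x)f'(w_y)-f(w_y)+f(w_x)=o(|w_y-w_x|)=o(|y-x|).$$

By (2.4), for each $t>0$,

$$(U-\ell)(\gamma_y(t),t)=o(|\gamma_y(t)-\gamma_x(t)|).$$

The points $\gamma_y(t)$ approach $\gamma_x(t)$ from both sides. The one-sided derivatives of $U(t)$ exist because $u(t)\in BV$, so both equal $w_x$ at $\gamma_x(t)$. Thus $x\in E_T$. ∎

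### 3.2 A necessary and sufficient condition

The following is the main result of the paper.

**Theorem 3.2** *Let $u^0\in BV(\mathbb R)$, $f\in C^1(\mathbb R)$ and $T>0$. The following are equivalent.*

*(a) Formula (1.3) holds for every $g\in C^1$ and every $t\in(0,T]$.*

*(b) For one strictly convex $g\in C^1$, formula (1.3) holds as $\varepsilon\to0^+$ for every $t\in(0,T]$.*

*(c) For every $t\in(0,T]$, every continuity point of $u(t)$ belongs to $E_t$.*

*(d) Inequality (1.4) holds for every $t\in(0,T]$.*

*(e) $\partial_xf'(u(t))\le c(t)$ for almost every $t\in(0,T)$, where $c\ge0$ is integrable on $(s,T)$ for every $s>0$.*

**Remark 3.2** Under hypothesis (H) of [8], $f'(u)$ is Lipschitz on each side of the shock and cannot jump upward across it. So (e) holds with constant $c$. Condition (e) places no restriction on the number of shocks, and it allows them to form and to merge.

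**Remark 3.3** The implication from (e) to (c) extends a property of generalized characteristics that is classical for convex fluxes [11]. We prove it by a commutator argument in the spirit of [12].

**Proof (of Theorem 3.2).** Clearly (a) implies (b) and (d) implies (e). Condition (c) implies (a) by Theorem 3.1 (i) and (2.2). It implies (d) because the feet $y-tf'(w_y)$ are ordered.

Next, if $E_t$ has full measure, it contains every continuity point $x$ of $u(t)$. Indeed, as $y\to x\pm$ in $E_t$, we have $w_y\to w_x$, and by (2.4) the points $\gamma_y(s)$ approach $\gamma_x(s)$ strictly from each side.

Assume (b). By (2.2) and the uniform limit of $V_\varepsilon$ at $-\infty$, we have $V_\varepsilon(t)\to-tg(u(t))$ in $L^1_{loc}$. Theorem 3.1 (ii) shows that $E_t$ has full measure, and (c) follows.

It remains to assume (e) and prove that $E_T$ has full measure. The same argument applies to smaller times.

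*Step 1. The flow.* Put $a=f'(u)$. Consider Filippov trajectories, that is, Lipschitz curves with $a(\gamma+,t)\le\dot\gamma\le a(\gamma-,t)$ almost everywhere. They exist forward and backward through every point [15]. By (e), the distance between two of them grows by a factor of at most $\exp\int c$.

Let $Y(x,t)$ be the position at time $T$ of the forward trajectory from $(x,t)$. Then $Y(\cdot,t)$ is nondecreasing and Lipschitz, and $\rho=\partial_xY$ is bounded for $t\ge s>0$. Let $X_y$ be the leftmost backward trajectory from $(y,T)$. Since $Y(X_y(t),t)=y$, the map $y\mapsto X_y(t)$ sends Lebesgue measure to $\rho(x,t)\,dx$.

*Step 2. Compression at a jump.* Let $u(t)$ jump from $u^-$ to $u^+$ at $x$, with $0<t<T$, and put $\lambda=s(u^-,u^+)$. We claim that

$$f'(u^-)\ne\lambda\quad\Longrightarrow\quad Y(x,t)-Y(x-r,t)=o(r)\ \text{ as }r\to0^+.\tag{3.5}$$

The rescaled solutions $u(x+r\,\cdot,t+r\,\cdot)$ converge in $L^1_{loc}$ to the Riemann solution $\bar u$ with these states. Their one-sided constants tend to zero in $L^1_{loc}$, so $f'(\bar u)$ is nonincreasing in space. On almost every ray between the extreme speeds of a Riemann fan, $f'(\bar u)$ equals the speed of the ray. Hence the fan is a single jump, and $f'(u^-)\ge\lambda\ge f'(u^+)$.

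Limits of rescaled trajectories are trajectories of $f'(\bar u)$. To see this, pass to the limit in

$$\dot\gamma\le\frac1\delta\int_{\gamma-\delta}^\gamma a\,dx+c\,\delta$$

and in the corresponding lower bound, and then let $\delta\to0$. If $f'(u^-)>\lambda$, the limiting trajectories from $-1$ and $0$ meet in finite time. The trajectories from $(x-r,t)$ and $(x,t)$ therefore come within $o(r)$ of each other. Step 1 now gives (3.5).

*Step 3. The solution is constant on almost every trajectory.* The function $u_r(x,t)=r^{-1}\int_x^{x+r}u(y,t)\,dy$ is Lipschitz. With $\mathcal B(p,q)=f(q)-f(p)-f'(p)(q-p)$, it satisfies

$$(\partial_t+a\,\partial_x)u_r=-r^{-1}\mathcal B(u(x,t),u(x+r,t))\quad\text{almost everywhere}.$$

By Step 1,

$$\int_{\mathbb R}\int_s^T\Big|\frac d{dt}u_r(X_y(t),t)\Big|\,dt\,dy=\int_s^TI_r(t)\,dt,\tag{3.6}$$

where

$$I_r(t)=\frac1r\int_{\mathbb R}\rho(x,t)\,|\mathcal B(u(x,t),u(x+r,t))|\,dx .$$

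The $BV$ bound shows that $I_r$ is bounded on $(s,T)$, uniformly in $r$.

Fix $t$ and $\eta>0$, and let $x_j$ be the finitely many jumps of $u(t)$ of size at least $\eta$. For small $r$, we have $|u(x+r,t)-u(x,t)|\le2\eta$ outside the intervals $(x_j-r,x_j)$. That region contributes at most $C\omega(2\eta)$ to $I_r(t)$, where $\omega$ is the modulus of continuity of $f'$. On $(x_j-r,x_j)$, $|\mathcal B|$ tends uniformly to $|f'(u^-)-\lambda|\,|u^+-u^-|$. By (3.5), the contribution of this interval tends to zero. Hence $I_r(t)\to0$, and so (3.6) tends to zero.

Since $u_r(x,t)\to u(x+,t)$ everywhere, $u(X_y(t)+,t)$ is constant on $(0,T]$ for almost every $y$. By symmetry, so is $u(X_y(t)-,t)$. If $y$ is also a continuity point of $u(T)$, both constants equal $w_y$. Then $\dot X_y=f'(w_y)$ and $y\in E_T$. ∎

### 3.3 Linearization in the presence of shocks

Weak convergence is not enough to differentiate $J$, which is nonlinear in $u$. We also need each final shock to move as a whole.

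**Definition 3.1** A jump of $u(T)$ at $x_0$, from $u^-$ to $u^+$, is *nondegenerate* if it is strictly admissible and there is a Lipschitz curve $\varphi$, with $\varphi(T)=x_0$, such that the following holds. As $(x,t)\to(x_0,T)$ with $t\le T$, the solution tends to $u^-$ in $\{x<\varphi(t)\}$ and to $u^+$ in $\{x>\varphi(t)\}$.

Small shocks may accumulate at such a point. Let $\mu=\partial_xu(T)$, and denote jumps by $[\,\cdot\,]$. Define

$$\xi(y)=Tg'(u(y,T))\ \text{ at continuity points},\qquad\xi(y)=T\frac{[g(u)]}{[u]}\ \text{ at jumps}.$$

By the chain rule in $BV$, $\xi\mu=T\partial_xg(u(T))$. In the spirit of [5], we move each wave by $\varepsilon\xi$:

$$\tilde u_\varepsilon=u(T)-\int_{\mathbb R}\chi_{y,\,y+\varepsilon\xi(y)}\,d\mu(y).\tag{3.7}$$

Here $\chi_{y,z}=\mathbf 1_{(y,z)}$ if $y\le z$, and $\chi_{y,z}=-\mathbf 1_{(z,y)}$ otherwise.

**Theorem 3.3** *Assume that the conditions of Theorem 3.2 hold and that all jumps of $u(T)$ are nondegenerate. Then, for every $g\in C^1$,*

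$$\|u_\varepsilon(T)-\tilde u_\varepsilon\|_{L^1(\mathbb R)}=o(\varepsilon)\qquad\text{as }\varepsilon\to0^+.$$

The proof is in the Appendix.

**Remark 3.4** For a piecewise Lipschitz profile, this says that $u_\varepsilon(T)$ generates the generalized tangent vector $\delta u=-T\partial_xg(u)$, $\delta\varphi=T[g(u)]/[u]$ found in [8].

**Remark 3.5** Some condition on the shocks is necessary. Take $f=u^2-u^4$, $g=u^2$ and $u^0=\operatorname{sgn}x$. Then $u$ is a stationary shock and $\tilde u_\varepsilon=u(T)$. But $u_\varepsilon$ has two shocks, of speeds $\pm\varepsilon+O(\varepsilon^2)$, with values $O(\varepsilon)$ between them. Hence $\|u_\varepsilon(T)-u(T)\|_{L^1}\sim2T\varepsilon$. The persistence of a single shock, assumed in Step 1 of the Appendix of [8], needs such a condition as well.

### 3.4 Sensitivity of J

**Theorem 3.4** *Under the hypotheses of Theorem 3.3, let $u^d\in BV(\mathbb R)$ with $u(T)-u^d\in L^2(\mathbb R)$. Then*

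$$\lim_{\varepsilon\to0^+}\frac{J(f+\varepsilon g)-J(f)}\varepsilon=-T\int_{\mathbb R}\Big(\frac{u(y-,T)+u(y+,T)}2-u^d_*(y)\Big)\,d\big(\partial_xg(u(T))\big)(y),\tag{3.8}$$

*where $u^d_*(y)=u^d(y+)$ if $\xi(y)\ge0$, and $u^d_*(y)=u^d(y-)$ otherwise.*

**Remark 3.6** If $u^d$ is continuous at the shocks of $u(T)$, then (3.8) is linear in $g$, and $J$ is Gateaux differentiable at $f$. For one shock, (3.8) is formula (4.43) of [8].

**Proof (of Theorem 3.4).** All functions involved are uniformly bounded. With $e=u(T)-u^d$, Theorem 3.3 gives

$$J(f_\varepsilon)-J(f)=\int e\,(\tilde u_\varepsilon-u(T))+\frac12\int(\tilde u_\varepsilon-u(T))^2+o(\varepsilon).$$

Insert (3.7), divide by $\varepsilon$, and use dominated convergence with respect to $|\mu|$ and $|\mu|\otimes|\mu|$. The first term tends to $-\int\xi(y)\,e(y\pm)\,d\mu(y)$, with the sign of $\xi(y)$. In the second only the diagonal survives, and the limit is $\frac12\sum|\xi|\,[u]^2$, summed over the jumps. Adding the two limits gives (3.8). ∎

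## 4 Failure of directional differentiability

When (1.4) fails, one might hope that a different formula replaces (1.3). In general there is no derivative to compute.

**Theorem 4.1** *There exist polynomials $f$ and $g$, a compactly supported piecewise monotone datum $u^0\in BV(\mathbb R)$, and a nonempty open interval of times $T$ for which $(u_\varepsilon(T)-u(T))/\varepsilon$ has no limit in $\mathcal D'(\mathbb R)$ as $\varepsilon\to0^+$. For each such $T$, there is a target $u^d\in C_c^\infty(\mathbb R)$ for which $J$ has no one-sided derivative at $f$ in the direction $g$.*

**Remark 4.1** The mechanism has two parts. The perturbation disturbs a collision of three shocks and leaves a small wave of mass $O(\varepsilon)$ and height $O(\sqrt\varepsilon)$. This wave then meets a large shock on the verge of splitting, which either splits or is displaced as a whole. The datum makes the two outcomes alternate as $\varepsilon\to0$.

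**Proof (of Theorem 4.1).** We take $t=-2$ as the initial time and work with the potentials (2.1). We write $\ell_p(x,t)=px-f(p)t$.

*Step 1. The fluxes.* Take states $p_2<p_1<a_-<a<p_3<0<d<b<b_+$ and a flux with the following properties.

1. $f(a)=f(0)=f(b)=0$, and $f>0$ on $(a,0)\cup(0,b)$.
2. $f''>0$ on $[p_2,p_1]$, $[a_-,p_3]$ and $[d,b_+]$. Moreover $f'>0$ on the second interval and $f'<0$ on the third.
3. The jump from $p_2$ to $p_3$ is strictly admissible.
4. On $[p_1,a_-)$, the graph of $f$ lies strictly above its tangent at $a_-$.

To obtain such a flux, start from the polygon through

$$(-6,-7),\ (-5,0),\ (-4,-1),\ (-2,1),\ (0,0),\ (1,1),\ (3,-1),$$

with $(p_2,p_1,a_-,a,p_3,d,b)=(-6,-5,-\tfrac72,-3,-2,1,2)$. Round its corners and bend it slightly, keeping the three zeros, so that $f''>0$ near $0$ and near the three intervals. The four properties survive small $C^2$ perturbations that keep $f(a)=f(b)=f(0)=f'(0)=0$. So $f$ can be a polynomial.

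We take $b_+$ close enough to $b$ that the jump from $a$ to any $q\in(b,b_+]$ is strictly admissible. The jump from $a$ to $b$ is admissible, but its chord touches the graph at $0$.

For now, let $g$ be smooth, with $g(p_2)=1$ and $g=0$ on $[p_1,\infty)$. Then $f_\varepsilon$ has the same four properties for small $\varepsilon$.

*Step 2. The solution on the left.* Put $z_0=(-f'(a),-1)$ and $L_p(z)=\ell_a(z_0)+\ell_p(z-z_0)$. The speeds

$$\lambda_1=s(p_1,p_2),\quad\lambda_2=s(p_2,p_3),\quad\lambda_3=s(p_3,a),\quad\lambda=s(p_1,p_3)$$

satisfy $\lambda_1>\lambda_2>\lambda_3>\max(\lambda,f'(a))$. For $-2\le t\le-1$, let $A_0$ equal $L_{p_1},L_{p_2},L_{p_3},\ell_a$ from left to right. Its three admissible shocks meet at $z_0$. Let $A_\varepsilon$ solve (2.1) with datum $A_0(\cdot,-2)$.

At first, the perturbation only replaces $L_{p_2}$ by $L_{p_2}-\varepsilon(t+2)$. The first two shocks then meet at

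$$z_\varepsilon=z_0+\tau_\varepsilon(\lambda,1),\qquad\tau_\varepsilon=\frac{\varepsilon}{(p_3-p_2)(\lambda_2-\lambda)-\varepsilon}.$$

This point lies to the left of the third shock, because $\lambda<\lambda_3$. The Riemann fan issuing from it has potential

$$P_\varepsilon(z)=L_{p_3}(z_\varepsilon)+\max_{p_1\le w\le p_3}\ell_w(z-z_\varepsilon).$$

By properties 2 and 4, the fan contains a smooth rarefaction with range $[a_-,p_3]$. Let $\Gamma_\varepsilon$ be its ray with value $a$. On $\Gamma_\varepsilon$,

$$P_\varepsilon-\ell_a=-\tau_\varepsilon(p_3-a)(\lambda_3-\lambda)=-m\varepsilon+O(\varepsilon^2),\qquad m>0.$$

After the collision, $A_\varepsilon=P_\varepsilon$ to the left of $\Gamma_\varepsilon$, and $A_\varepsilon=\min(P_\varepsilon,\ell_a)$ to its right. Indeed, the jump created by the minimum is decreasing with states in $[a,p_3]$, hence admissible. For $\varepsilon=0$, the ray is $x=f'(a)t$, and $A_0=\ell_a$ to its right.

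Since $f''>0$ on $[a,p_3]$, these formulas give

$$A_\varepsilon=\ell_a\qquad\text{for }x\ge f'(a)t+C\sqrt\varepsilon,\quad-2\le t\le0,\tag{4.1}$$

$$\partial_xA_\varepsilon=a+O(\sqrt\varepsilon)\qquad\text{to the right of }\Gamma_\varepsilon,\quad-\tfrac12\le t\le0.\tag{4.2}$$

Near the origin, $P_\varepsilon(z)$ is smooth in $(z,\varepsilon)$, and its $\varepsilon$-derivative at $z=0$, $\varepsilon=0$ is $-m$. Also $A_\varepsilon\le P_\varepsilon$. Hence there is $r>0$ such that, for small $\varepsilon$,

$$A_\varepsilon\le A_0-\tfrac34m\varepsilon+C\,(x-f'(a)t)_+^2\qquad\text{for }|x|,|t|\le r.\tag{4.3}$$

*Step 3. The full solution.* For finitely many $b_j\in(b,b_+]$ and $c_j\ge0$, put

$$B=\min\big\{\ell_d,\ \ell_b,\ \min_j(\ell_{b_j}+c_j)\big\}.\tag{4.4}$$

This solves (2.1), because $f_\varepsilon=f$ is convex on $[d,b_+]$. Let $U_\varepsilon$ have datum $\max(A_0,B)$ at $t=-2$.

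The slopes of $A_\varepsilon$ are at most $p_3<0$, and those of $B$ are at least $d>0$. So the two functions cross at a single point $\varphi_\varepsilon(t)$, and $|\varphi_\varepsilon-\varphi_0|\le C\varepsilon$. We have

$$U_\varepsilon=\max(A_\varepsilon,B)\tag{4.5}$$

as long as the jump along $\varphi_\varepsilon$ is admissible.

For $t<0$ we have $B(0,t)\le0=A_0(0,t)$, so $\varphi_0(t)\ge0$ and the left state is $a$. The right state is $b$ or some $b_j$, since $\ell_d>0\ge\ell_a$ for $x\ge0$. Thus (4.5) holds for $\varepsilon=0$ up to $t=0$. By (4.1), it also holds up to any fixed $t_*<0$ when $\varepsilon$ is small.

At $t=0$, the function $U(x,0)=\max(A_0(x,0),\ell_d(x,0))$ is convex and does not depend on the $b_j,c_j$. For convex data, Hopf's formula [1] gives the solution as the supremum of the affine solutions that start below the datum. Therefore

$$U=\max\Big(A_0,\ \max_{a\le w\le d}\ell_w\Big)\qquad\text{for }t\ge0.$$

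Put $s_0=f(d)/d>0$, and for a small $t_0\in(0,1)$ let

$$\Omega=\{0<t<t_0,\ s_0t/3<x<s_0t/2\}.$$

On $\Omega$ we have $A_0=ax+O(t^2)<0$, $\ell_w<0$ for $a\le w<0$, and $\ell_d\le-f(d)t/2$. Since $\ell_0=0$, there is $\delta>0$ such that

$$U=\max_{0\le w\le d}\ell_w\quad\text{and}\quad u\le d-\delta\qquad\text{on }\Omega.\tag{4.6}$$

We also require $t_0\|f'\|<r/2$. The set $\Omega$ and the constants $\delta$ and $k=m/(2(d-p_1))$ do not depend on $B$.

*Step 4. If all $c_j>0$, then for small $\varepsilon$*

$$U_\varepsilon\ge U\qquad\text{on }\Omega.\tag{4.7}$$

In this case $B(0,t_*)=\ell_b(0,t_*)=0$ for some $t_*<0$ close to $0$. By (4.1), $A_\varepsilon(0,t_*)=0$ for small $\varepsilon$. Hence $U_\varepsilon(t_*)\ge0$. Both $0$ and $B$ are solutions, so

$$U_\varepsilon(x,0)\ge\max(0,B(x,0))\ge wx\qquad\text{for all }w\in[0,d].$$

Comparison with each $\ell_w$, together with (4.6), gives (4.7).

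*Step 5. If exactly one $c_j$ is zero, then for small $\varepsilon$*

$$U_\varepsilon(x,t)\le U(x+k\varepsilon,t)-kd\,\varepsilon\qquad\text{on }\Omega.\tag{4.8}$$

Let $\beta$ be the corresponding $b_j$. Near the origin, $B=\min(\ell_\beta,\ell_b,\ell_d)$. For $t<0$, this equals $\ell_\beta$ when $x<s(\beta,b)t$. Moreover

$$s(\beta,b)<s(a,\beta)<0<f'(a).$$

Thus, on some interval $[t_*,0)$, we have $\varphi_0(t)=s(a,\beta)t$. This curve lies between the lines $x=f'(a)t$ and $x=s(\beta,b)t$, at distances proportional to $|t|$.

Choose $N$ large. For $t_*\le t\le-N\varepsilon$, the curve $\varphi_\varepsilon$ then lies to the right of $\Gamma_\varepsilon$, in the region where $B=\ell_\beta$. By (4.2), its jump goes from $a+O(\sqrt\varepsilon)$ to $\beta$. This is admissible for small $\varepsilon$, so (4.5) holds up to $t=-N\varepsilon$.

At that time $\varphi_\varepsilon=O(\varepsilon)$, and we omit the time variable. For $-r\le x\le\varphi_\varepsilon$, inequality (4.3) and $\partial_xA_0\ge p_1$ give

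$$U_\varepsilon(x)\le A_0(x)-\tfrac12m\varepsilon\le A_0(x+k\varepsilon)-kd\,\varepsilon .$$

For $x\ge\varphi_\varepsilon$, the bound $\partial_xB\ge d$ gives

$$U_\varepsilon(x)=B(x)\le B(x+k\varepsilon)-kd\,\varepsilon .$$

So the inequality in (4.8) holds at $t=-N\varepsilon$ for all $x\ge-r$. From then on both sides have slopes at least $p_1$, where $f_\varepsilon=f$. Comparison and finite speed of propagation give (4.8).

*Step 6. Alternation.* Start with $B_0=\min(\ell_d,\ell_b)$. Suppose that $B_n$ has the form (4.4) with $c_1,\dots,c_n>0$. Make the following choices in order.

- Choose $\varepsilon_n$ so that (4.7) holds for $B_n$, with $\varepsilon_n<\varepsilon'_{n-1}/2$ if $n\ge1$.
- Choose $b_{n+1}\in(b,b_+]$, smaller than the previous $b_j$, with $b_{n+1}-b\le\varepsilon_n^2$. Put $B_n'=\min(B_n,\ell_{b_{n+1}})$.
- Choose $\varepsilon_n'<\varepsilon_n/2$ so that (4.8) holds for $B_n'$.
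- Put $c_{n+1}=(\varepsilon_n')^2$ and $B_{n+1}=\min(B_n,\ell_{b_{n+1}}+c_{n+1})$.

Let $B_\infty=\inf_nB_n$, and take $\max(A_0,B_\infty)$ at $t=-2$ as the initial potential. Its derivative is piecewise monotone and of bounded variation, because $B_\infty$ is concave.

All these potentials agree outside a fixed bounded interval. In the uniform norm, the limiting one is within $C\varepsilon_n^2$ of the one for $B_n$, and within $C(\varepsilon_n')^2$ of the one for $B_n'$. By comparison, the solutions satisfy the same bounds. For the limiting datum, (4.6)–(4.8) therefore give

$$\liminf_nV_{\varepsilon_n}\ge0,\qquad\limsup_nV_{\varepsilon_n'}\le-k\delta\qquad\text{at every point of }\Omega.\tag{4.9}$$

Far to the right, $V_\varepsilon=0$. Fix $t\in(0,t_0)$. Take smooth probability densities $\zeta_1$ and $\zeta_2$, compactly supported in the section of $\Omega$ and far to the right respectively. Let $\zeta\in C_c^\infty$ satisfy $\zeta'=\zeta_2-\zeta_1$. By (4.9), the upper and lower limits of

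$$\int\zeta\,\frac{u_\varepsilon(t)-u(t)}\varepsilon\,dx=\int(\zeta_1-\zeta_2)V_\varepsilon(t)\,dx\tag{4.10}$$

differ by at least $k\delta$.

Setting the datum to zero outside a sufficiently large interval does not change (4.10). Replacing $g$ by $\tilde g$ changes $V_\varepsilon$ by at most $3\|g-\tilde g\|$. So a gap remains when $\tilde g$ is a polynomial close to $g$. This proves the first assertion, with $T=t+2\in(2,2+t_0)$.

Finally, (4.10) is the difference between the difference quotients of $J$ for the targets $0$ and $\zeta$. At least one of these has no limit. ∎

## 5 Conclusions

For $C^1$ fluxes and $BV$ data, the sensitivity formula (1.3) holds in all directions on $(0,T]$ exactly when the unperturbed solution satisfies (1.4) there. If the final shocks are also nondegenerate and the target is $BV$, the derivative of $J$ can be computed from the final profile alone. Without structural assumptions, even a one-sided derivative may fail to exist within a polynomial family of fluxes.

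We have not determined which solutions violating (1.4) still have a directional derivative, nor the least degree of a polynomial counterexample. Theorems 3.3 and 3.4 do not cover final shocks whose chord is tangent to the flux, although Theorems 3.1 and 3.2 do.

## 6 Appendix

We prove Theorem 3.3. The measures $\varepsilon^{-1}|u_\varepsilon(T)-\tilde u_\varepsilon|\,dx$ are bounded and tight. Let $\sigma$ be a weak limit along a sequence $\varepsilon\to0^+$. It suffices to show that $\sigma=0$. Step 1 gives an estimate between two characteristics. Step 2 treats the continuity points of $u(T)$, and Step 3 the jumps.

**Step 1. An estimate between two characteristics.** Fix $t\in(0,T]$, $k\in\mathbb R$, continuity points $x_1<x_2$ of $u(t)$, and $[y_1,y_2]\subset(x_1,x_2)$. Put $Q_s=(\gamma_{x_1}(s),\gamma_{x_2}(s))$. Let $M(s)$ be the supremum of $|g'-k|$ over the convex hull of the values of $u(s)$ on $Q_s$. We claim that

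$$\limsup_{\varepsilon\to0}\frac1\varepsilon\int_{y_1}^{y_2}|u_\varepsilon(x,t)-u(x-\varepsilon kt,t)|\,dx\le\int_0^tM(s)\,TV(u(s);Q_s)\,ds.\tag{6.1}$$

By condition (c) and Lemma 2.2, there is a cut-off $0\le\phi\le1$ that equals $1$ on $[y_1,y_2]\times\{t\}$ and is supported in $Q_s$ at each time $s$. The function $v(x,s)=u(x-\varepsilon ks,s)$ is the entropy solution for the flux $f(p)+\varepsilon kp$.

Apply (2.3) to $u_\varepsilon$ and $v$, test with $\phi$ on $[s_0,t]$, and divide by $\varepsilon$. The term at time $s_0$ is at most $Cs_0$. In the limit, the source term is bounded by the right-hand side of (6.1). By Lemma 2.2, the remaining term is at most

$$\frac C{s_0}\int_{s_0}^t\frac1\varepsilon\int_{K_s}\big|f_\varepsilon(u_\varepsilon)-f_\varepsilon(v)-f'(u)(u_\varepsilon-v)\big|\,dx\,ds.\tag{6.2}$$

The integrand in $s$ is bounded. We show that it tends to zero for each $s$.

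On $K_s$, $v\to u$ uniformly. So the set where $|u_\varepsilon-u|\le\eta$ contributes at most $C\omega(\eta)$ in the limit, where $\omega$ is the modulus of continuity of $f'$.

By the $BV$ bound, the set $\{|u_\varepsilon(s)-u(s)|>\eta\}$ is covered by at most $1+C/\eta$ intervals of each sign on which the difference has that sign and modulus above $\eta/2$. By (2.2), each has length at most $C\varepsilon/\eta$. If such an interval $(\alpha,\beta)$ meets $K_s$, then

$$\tfrac\eta2(\beta-\alpha)\le\varepsilon\,|V_\varepsilon(\beta,s)-V_\varepsilon(\alpha,s)|=o(\varepsilon).$$

The last estimate is uniform, by Theorem 3.1 (i) at time $s$ and the compactness of $K_s$. These intervals therefore contribute nothing in the limit. Letting $\eta\to0$ shows that (6.2) tends to zero. Letting $s_0\to0$ gives (6.1).

**Step 2. Continuity points.** Let $F$ be a compact set of continuity points of $u(T)$. Cover it by finitely many open intervals $I_i$ of length less than $\delta$, with no point in more than two of them. We may assume that their endpoints are continuity points and that each contains some $y_i\in F$. Put $k_i=g'(u(y_i,T))$, and let $M_i$ be the function from Step 1 for $I_i$ and $k_i$.

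By (3.7), on compact subsets of $I_i$ and for small $\varepsilon$, the $L^1$ distance between $\tilde u_\varepsilon$ and $u(\cdot-\varepsilon k_iT,T)$ is at most

$$\varepsilon\int_{I_i}|\xi-Tk_i|\,d|\mu|\le\varepsilon TM_i(T)\,|\mu|(I_i).$$

Characteristics are ordered, so the corresponding intervals $Q_s$ also overlap at most twice. Summing (6.1) gives

$$\sigma(F)\le2\,TV(u^0)\Big(\int_0^T\max_iM_i(s)\,ds+T\max_iM_i(T)\Big).$$

Fix $s\in(0,T]$ and let $\delta\to0$. The intervals $Q_s$ have lengths tending uniformly to zero. Each meets the compact set $\{\gamma_y(s):y\in F\}$, at every point of which $u(s)$ is continuous. Hence $\max_iM_i(s)\to0$, and $\sigma(F)=0$ by dominated convergence. By inner regularity, $\sigma$ is concentrated on the countable set of jumps.

**Step 3. Jumps.** By a Galilean change of variables, and the symmetry $u\mapsto-u$ if necessary, we may assume that the jump is at $x=0$, has speed zero, and satisfies $u^-<u^+$. Put $4\kappa=\min|f'(u^\pm)|$ and $L=\kappa+\|f'\|$.

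Let $N^\pm=[u^\pm-\eta,u^\pm+\eta]$. For small $\eta$, every jump from $N^-$ to $N^+$ is admissible, $f'\ge3\kappa$ on $N^-$, and $f'\le-3\kappa$ on $N^+$.

Let $t_1=T-h$, with $h$ small. The Rankine–Hugoniot condition gives $|\varphi(t_1)|<\kappa h$. On $[-2Lh,2Lh]$, the function $u(t_1)$ is within $\eta/2$ of $u^-$ to the left of $\varphi(t_1)$, and within $\eta/2$ of $u^+$ to its right. Choose continuity points $y^\pm$ of $u(t_1)$ with $\kappa h<\pm y^\pm<2\kappa h$. Put $c^\pm=V_\varepsilon(y^\pm,t_1)$. By Theorem 3.1,

$$c^\pm\to-t_1g(u(y^\pm,t_1))\qquad\text{as }\varepsilon\to0.\tag{6.3}$$

*Localization.* Let $\hat U_\varepsilon$ solve (2.1) with the unperturbed flux $f$, starting at time $t_1$ from

$$U+\varepsilon c^-\ \text{ on }(-\infty,y^-],\qquad U_\varepsilon\ \text{ on }[y^-,y^+],\qquad U+\varepsilon c^+\ \text{ on }[y^+,\infty).$$

Put $\hat u_\varepsilon=\partial_x\hat U_\varepsilon$. By (2.3),

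$$\int_{|x|\le\kappa h}|u_\varepsilon(T)-\hat u_\varepsilon(T)|\le Ch\varepsilon+\int_{[-Lh,y^-]\cup[y^+,Lh]}|u_\varepsilon(t_1)-u(t_1)|.$$

Estimate the integral over $[y^+,Lh]$ by (6.1), with $k=0$ and $x_1,x_2\in(\kappa h,2Lh)$. Fix $s\in(0,T)$. As $h\to0$, the interval $Q_s$ shrinks to the point $-(T-s)f'(u^+)$, and the values at both its endpoints tend to $u^+$. If $Q_s$ contains that point for a sequence $h\to0$, then $u(s)$ has no jump there. In either case $TV(u(s);Q_s)\to0$. The left side is treated in the same way. By dominated convergence,

$$\lim_{h\to0}\ \limsup_{\varepsilon\to0}\ \frac1\varepsilon\int_{|x|\le\kappa h}|u_\varepsilon(T)-\hat u_\varepsilon(T)|=0.\tag{6.4}$$

*Computation of $\hat U_\varepsilon(T)$.* Let $S^+$ be the solution with flux $f$ whose datum at $t_1$ equals $U(t_1)$ on $[\varphi(t_1),Lh]$ and is extended with slope $u^+$. Define $S^-$ in the same way from $[-Lh,\varphi(t_1)]$ and $u^-$. Then $U=\max(S^-,S^+)$ on $[-Lh,Lh]$ at time $t_1$.

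Take a smooth $\zeta\ge0$, supported in $(-2\kappa h,2\kappa h)$ and equal to $2T\|g\|$ on $[y^-,y^+]$. By (2.2), for small $\varepsilon$ we have, on $[-Lh,Lh]$ at time $t_1$,

$$\max_\pm\big(S^\pm+\varepsilon c^\pm-\varepsilon\zeta\big)\le\hat U_\varepsilon\le\max_\pm\big(S^\pm+\varepsilon c^\pm+\varepsilon\zeta\big).$$

Evolve separately the four functions inside these maxima. For small $\varepsilon$ their slopes lie, and remain, in the corresponding $N^\pm$. Each of the two maxima is then a solution, because it is obtained by gluing along an admissible jump.

The characteristic speeds on $N^\pm$ have fixed signs and modulus at least $3\kappa$. So at time $T$ none of the four functions is affected by $\zeta$ on $|x|\le\kappa h$. The two bounds coincide there, and comparison gives

$$\hat U_\varepsilon(T)=\max\big(S^-(T)+\varepsilon c^-,\ S^+(T)+\varepsilon c^+\big)\qquad\text{for }|x|\le\kappa h.$$

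The same identity with $\varepsilon=0$ describes $U(T)$.

*Conclusion.* The function $S^+(T)-S^-(T)$ vanishes at $0$ and has slope $[u]+O(\eta)$. Therefore, on $|x|\le\kappa h$,

$$\hat u_\varepsilon(T)-u(T)=-([u]+O(\eta))\,\chi_{0,x_\varepsilon},\qquad\frac{x_\varepsilon}\varepsilon=-\frac{c^+-c^-}{[u]+O(\eta)}.$$

By (6.3), $x_\varepsilon/\varepsilon$ differs from $\xi(0)$ by $O(\eta)$ when first $\varepsilon\to0$ and then $h\to0$.

On the same interval, (3.7) shows that $\tilde u_\varepsilon-u(T)$ equals $-[u]\,\chi_{0,\varepsilon\xi(0)}$ up to an $L^1$ error of at most $C\varepsilon\,|\mu|(\{0<|y|<2\kappa h\})$. Combining these facts with (6.4) and letting $h\to0$, we obtain $\sigma(\{0\})\le C\eta$. Since $\eta$ is arbitrary, $\sigma$ has no mass at any jump. Hence $\sigma=0$. ∎
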